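# Controlling False Discovery Rates with Null Bootstrap Samples: A Sharp Computational Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-sided multiple testing when the noise has standard normal marginals and an arbitrary joint distribution that the analyst can sample freely. Null bootstrapping uses such samples to choose the level of the Benjamini–Hochberg (BH) method. We determine how high this level can be for polynomial-time methods, assuming NP ⊄ BPP. Consider the distributions under which BH is valid, up to an arbitrarily small additive error, at all levels up to $a$. A polynomial-time method that always controls the false discovery rate at $q$ can match BH at level $c\le a$ on these distributions if $c/a+c\log(a/c)<q$, and cannot if the reverse strict inequality holds. For $a=q$, the critical level is asymptotic to $q^2$ as $q\to0$. At $q=0.05$, every such method has instances on which it rejects nothing with probability at least $0.6$, although BH at level $0.049$ controls the false discovery rate for all means and makes polynomially many true discoveries with probability at least $0.999$.

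## 1 Introduction

Test statistics in large studies are rarely independent. Returns on portfolios built from the same stocks are a standard example. The BH method (Benjamini and Hochberg, 1995) controls the false discovery rate (FDR) under independence and some forms of positive dependence. Under general dependence, the usual remedy divides its level by about $\log N$, where $N$ is the number of hypotheses (Benjamini and Yekutieli, 2001).

Komiyama, Abe, Nakagawa and McAlinn (2021) proposed to replace this worst-case correction by simulation. In their model, the analyst observes a vector of means plus noise and can draw any number of independent copies of the noise. Their method, DDBoot, generates candidate mean vectors from the data, simulates the FDR at each, and chooses a level that keeps the simulated values below $q/2$. Their guarantee assumes that one candidate is nearly as unfavorable as the truth.

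One might hope to remove this assumption by a better search for candidates, a larger safety factor, or a different algorithm. A modest goal is a method that is always valid and does as well as BH whenever BH needs no correction. We show that this goal is computationally out of reach, and we find the exact level at which it becomes attainable. Our results concern one-sided tests with standard normal marginals, and they involve the function

$$\psi_a(c)=\frac ca+c\log\frac ac,\qquad 0<c\le a\le1 .$$

- It is NP-hard to distinguish noise distributions under which BH is valid at all levels up to $a$ from those under which BH at level $c$ has FDR $\psi_a(c)$ for some means, both up to an arbitrarily small error (Theorem 7). Taking $a=c=q$, a worst-case FDR near $q$ is NP-hard to distinguish from one near $1$.
- Suppose NP ⊄ BPP and $\psi_a(c)>q$. Every polynomial-time method that always controls the FDR at $q$ then loses power against BH at level $c$ on some distributions of the first kind. With constant probability it rejects nothing, while BH makes many true discoveries (Theorem 8). The method may use the data in any way and need not threshold the $p$-values.
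- If $\psi_a(c)<q$, a combination of two known results matches BH at level $c$ on these distributions (Theorem 1). The threshold is therefore sharp.
- If NP ⊄ BPP, polynomial-time double bootstraps such as DDBoot have worst-case FDR equal to $1$, for every fixed safety factor and every rule for generating candidates (Corollary 9). The number of candidates may be up to exponential in the number of simulations per candidate.

### 1.1 Related work on multiple testing

The closest work is the FDR-linking theorem of Su (2018). It bounds the FDR of BH in terms of the null $p$-values alone, and $\psi_a$ is an instance of that bound. Su also shows that adversarial alternatives nearly attain the bound at small levels when the nulls are independent. Such examples leave open whether an analyst who knows the joint distribution can recognize the bad cases and correct only those. We show that an efficient analyst cannot.

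Fithian and Lei (2022) use known dependence to calibrate each hypothesis conditionally. Given suitable conditioning statistics, their method dominates BH under a positive dependence condition. Our benchmark class consists of all distributions under which BH is valid, for whatever reason. This class is subtle even for Gaussian noise. Dobriban (2026) and Lei (2026) give Gaussian violations of the nominal level, and Wei (2026) proves an upper bound of order $q\log(1/q)$.

The lower bounds of Rabinovich, Jordan and Wainwright (2020) and Roquain and Verzelen (2022) place no restriction on running time. Hardt and Ullman (2014) prove computational hardness for a different problem, that of answering adaptively chosen queries. We know of no earlier hardness result whose benchmark is BH itself.

Three ideas in our proof are borrowed. Placing a cluster of small null $p$-values at a random scale follows the worst-case examples for BH (Guo and Rao, 2008). Lemma 2 is a variant of the hardness of agnostically learning monomials (Feldman, 2006). Hiding a coloring by permuting the colors comes from zero-knowledge proofs (Goldreich, Micali and Wigderson, 1991).

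## 2 Multiple testing with null bootstrap samples

### 2.1 Data generating process

- **Assumption 2.1:** We observe $\hat\alpha=\alpha+u\in\mathbb R^N$, where $\alpha$ is unknown, $u\sim\mathcal U$, and each $u_i$ is standard normal.
- **Assumption 2.2:** Independent samples $u^{(1)},u^{(2)},\dots$ from $\mathcal U$ are available.

These are Assumptions 3.1 and 3.2 of Komiyama et al. (2021), with the Student marginals replaced by their normal limit. Hypothesis $i$ is null if $\alpha_i\le0$ and is an alternative otherwise. Let $\varphi$ be the standard normal density and $p(x)=\int_x^\infty\varphi$. The $i$-th $p$-value is $p(\hat\alpha_i)$. The false discovery proportion (FDP) is the fraction of rejected hypotheses that are null, with $0/0=0$, and the FDR is its expectation.

### 2.2 Step-up method and safe distributions

$\mathrm{BH}(c)$ finds the largest $R$ such that at least $R$ of the $p$-values are at most $cR/N$, and rejects those hypotheses. We write $\mathrm{FDR}_{\mathcal U}(\alpha,c)$ for its FDR. We call $\mathcal U$ **$(a,\epsilon)$-safe** if

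$$\mathrm{FDR}_{\mathcal U}(\alpha,c')\le c'+\epsilon\qquad\text{for all }\alpha\in\mathbb R^N\text{ and all }c'\in(0,a].$$

For example, Gaussian noise with nonnegative correlations is $(1,0)$-safe (Benjamini and Yekutieli, 2001).

### 2.3 Testing methods

A *sampler* for $\mathcal U$ is a randomized program that outputs a draw to $m$ binary places, with total variation error at most $2^{-m}$, in time polynomial in $N$ and $m$.

A *method* is a randomized rule that returns a set $\mathcal R\subseteq[N]$ of rejected hypotheses. It may read the digits of $\hat\alpha$ and of the null samples, and it may be given the code of a sampler. It is *polynomial-time* if its running time is polynomial in $N$ and the length of that code. It is **valid at level $q$** if its FDR is at most $q$ for every $N$, $\mathcal U$ and $\alpha$. In complexity statements, $q$, $a$ and $c$ are fixed rational numbers.

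## 3 What efficient calibration achieves

For a noise vector $u$, let $p_{(1)}\le\dots\le p_{(N)}$ be the sorted values of $p(u_i)$. Define the Simes statistic and an associated loss by

$$\mathrm{Sim}(u)=\min_k\frac{Np_{(k)}}k,\qquad \Lambda_c(u)=\min\Big(1,\frac c{\mathrm{Sim}(u)}\Big).$$

Given $B\ge1/q$ null samples, let

$$\hat c=\max\Big\{c\in[0,1]:\ 1+\sum_{j=1}^B\Lambda_c(u^{(j)})\le q(B+1)\Big\}.\tag{1}$$

This is conformal risk control (Angelopoulos et al., 2022) applied to Su's pathwise bound on the FDP. The next theorem follows directly from those two works, and we include it to show that our lower bound is sharp. All proofs are in the appendix.

**Theorem 1** (Simes calibration). *The method $\mathrm{BH}(\hat c)$ is valid at level $q$ and uses $O(BN\log N)$ arithmetic operations. Suppose that $\mathcal U$ is $(a,\epsilon)$-safe, $c\le a$, $\kappa=q-\psi_a(c)-\epsilon>0$ and $B\ge2/\kappa$. Then, with probability at least $1-e^{-B\kappa^2/2}$, it rejects everything that $\mathrm{BH}(c)$ rejects.*

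## 4 Our construction and the lower bound

Fix $0<c\le a\le1$ with $c<1$, and write $\psi=\psi_a(c)$. We turn a graph $G$ into a noise distribution $\mathcal U_G$ whose draws may contain a cluster of large values.

If $G$ is 3-colorable, a coloring defines means whose signals join this cluster and carry it over the BH threshold. If $G$ is far from colorable, no mean vector does so with appreciable probability. The data in the first case can be imitated without knowing a coloring, by a mean vector under which the whole cluster consists of signals. A valid method must be cautious on such data when $G$ is colorable, so a method that rejects readily when $G$ is far from colorable distinguishes the two cases.

### 4.1 The combinatorial problem

There is a constant $\epsilon_0>0$ for which the following problem is NP-hard (Feige et al., 2002, Proposition 15). Given a 5-regular graph, decide whether it is 3-colorable or *far*, meaning that every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.

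**Lemma 2** (Hitting one set and missing another). *For each rational $\rho\in(0,1)$ there is an integer $d$ with the following property. From a 5-regular graph $G$ one can compute, in polynomial time, a set $I$ with $|I|\ge|V(G)|$ and a distribution on pairs $(P,D)$ of disjoint subsets of $I$ such that:*

*(a) $|P|+|D|\le d$, each element of $I$ lies in $P\cup D$ with probability at most $d/|I|$, and a uniform element of $P$ is uniform on $I$.*

*(b) If $G$ is colorable, there is a random set $A\subseteq I$, independent of $(P,D)$, with $\Pr[A\cap D\ne\emptyset]\le\rho$. Given $(P,D)$, the set $A\cap P$ is a single uniform element of $P$.*

*(c) If $G$ is far, every $A\subseteq I$ satisfies $\Pr[A\cap P\ne\emptyset,\ A\cap D=\emptyset]\le\rho$.*

### 4.2 The noise distribution

**1) Constants.** Fix a rational $\eta\in(0,1/20]$ and a weight $w\in(0,1]$ with $w^2$ rational. Choose an integer $C\ge1$ and a rational $\tau\in(0,1/4]$ such that

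$$\frac{e^{\tau(C+1)}}{1-2p(C)}\le1+\frac\eta4 .\tag{2}$$

Let $L=\lceil2/(c\eta^2)\rceil$, $\Delta=\tau/L$, $s=\lceil1/\eta\rceil$ and $g=s^4$. Apply Lemma 2 with $\rho=\eta/g$.

**2) Coordinates.** There are $n=g|I|$ *blocks*, indexed by $[g]\times I$. The blocks with first index $j$ form *lane* $j$. Each block has $M=n^3$ coordinates, so $N=n^4$. Set

$$h=\sqrt{1.9\log n},\quad H=\sqrt{2\log(n/h^2)}-C-1,\quad\sigma=n^{-2.7},\quad\delta=n^{-1.35},\quad\beta=h^{-2},$$

$$t_\ell=2h+C+1-\ell\Delta,\qquad K_\ell=\frac{(1+\eta)Np(t_\ell)}c\qquad(0\le\ell\le L).$$

Thus $K_\ell$ observations above $t_\ell$ are slightly more than $\mathrm{BH}(c)$ needs in order to reject them.

**3) Idiosyncratic noise.** The vector $\xi$ has i.i.d. coordinates. With probability $1-\beta$, $\xi_i$ is a standard normal conditioned to lie in $[-C,C]$. With probability $\beta$ it is a *spike*, uniform on $[C+1,\,C+1+\eta/h]$.

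**4) Structured draws.** Make the following choices independently of each other and of $\xi$.

- Choose $\ell$ uniformly from $[L]$.
- Let $S=\min(S_0,a)$ with $S_0\sim\mathrm{Unif}(0,1)$. Let $b\ge0$ be the largest integer with
$$f_b:=\frac b{s+b}\le e^{-7\eta}\min(1,c/S).\tag{3}$$
- In each lane $j$, draw a pair $(P_j,D_j)$. The blocks in $P_j$ are *probe blocks*, and those in $D_j$ are *dilution blocks*.

Next choose $b$ distinct lanes uniformly. In each of them, declare one uniformly chosen probe block a *phantom block*. Put $\theta=K_\ell/((s+b)M\sigma\beta)$. Using independent Bernoulli variables, define

$$v_i=\begin{cases}H&\text{in a dilution block},\\ h\,\{\mathrm{Ber}(\theta)+\mathrm{Ber}(\sigma)\}&\text{in a phantom block},\\ h\,\mathrm{Ber}(\theta)&\text{in any other probe block},\\ h\,\mathrm{Ber}(\delta)&\text{elsewhere.}\end{cases}$$

A *structured draw* is $u=v-\ell\Delta\mathbf 1+\xi$. Its *core* is the set of coordinates that have both $v_i=2h$ and a spike. Given $(\ell,b)$, the size of the core is binomial with mean $f_bK_\ell$.

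We have $\mathbb E\min(1,c/S)=\psi$ and $f_{b+1}-f_b\le1/s$. Hence (3) gives

$$b\le s^2,\qquad\mathbb Ef_b\ge\psi-8\eta.\tag{4}$$

**5) The mixture.** With probability $(1-\eta)w$, a draw from $\mathcal U_G$ is structured. With probability $(1-\eta)(1-w)$ it is *blank*, meaning $u=\xi$. With probability $\eta$ it comes from a product distribution that repairs the marginals.

From now on, $n$ is sufficiently large. Asymptotic notation refers to $n\to\infty$ with the constants fixed. It is uniform in the graph, the means, the BH level and the method.

**Lemma 3** (Marginal distribution). *The repair component can be chosen so that $\mathcal U_G$ has exactly standard normal marginals and has a sampler computable from $G$ in polynomial time.*

**Lemma 4** (Safety). *If $G$ is far, then $\mathcal U_G$ is $(a,4\eta)$-safe.*

### 4.3 Means that imitate the noise

Fix a possible value of $b$. Generate $\ell$ and a vector $v'$ as in step 4, with the same formula for $\theta$ but with $s+b$ phantom blocks. Let $Q_b$ be the distribution of the *mean vector* $\alpha'=v'-\ell\Delta\mathbf 1$. Sampling from $Q_b$ does not require a coloring.

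**Lemma 5** (Power of BH). *With probability $1-o(1)$, a vector $\alpha'\sim Q_b$ has at most $N^{0.8}$ positive entries and has the following property. Under independent blank noise, and also under independent structured noise, $\mathrm{BH}(c)$ makes at least $N^{0.04}$ true discoveries with probability $1-o(1)$.*

For a given method, let $r_b$ be the probability that it rejects something on the data $\alpha'+\xi$. Here $\alpha'\sim Q_b$, and the null samples come from $\mathcal U_G$. Define $\Gamma=\mathbb E[f_br_b]$, with $b$ distributed as in (3).

**Lemma 6** (Cost of rejecting). *If $G$ is colorable, then for every method there is an $\alpha$ at which its FDR under $\mathcal U_G$ is at least $w(\Gamma-5\eta)$.*

### 4.4 Hardness

Applying these lemmas to BH gives the first result.

**Theorem 7** (Hardness of checking validity). *Fix $0<c\le a\le1$ with $c<1$, and fix $0<\epsilon<(\psi_a(c)-c)/2$. Given $N$ in unary and a sampler for a distribution $\mathcal U$ with standard normal marginals, it is NP-hard to distinguish between the following cases:*

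- *$\mathcal U$ is $(a,\epsilon)$-safe;*
- *some $\alpha$ has $\mathrm{FDR}_{\mathcal U}(\alpha,c)\ge\psi_a(c)-\epsilon$.*

Theorem 7 alone does not rule out a method like DDBoot, because the data could reveal an unfavorable $\alpha$ and spare the method the search. The next theorem excludes this.

**Theorem 8** (Main theorem). *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $q\in(0,1)$, $\epsilon>0$, and $0<c\le a\le1$ with $c<1$ and $\psi_a(c)>q$. Consider any polynomial-time method that is valid at level $q$ under Assumptions 2.1 and 2.2. For infinitely many $N$, there are an $(a,\epsilon)$-safe distribution $\mathcal U$ and a vector $\alpha$ with at most $N^{0.8}$ alternatives such that:*

*(i) $\mathrm{BH}(c)$ makes at least $N^{0.04}$ true discoveries with probability at least $1-\epsilon$;*

*(ii) the method rejects nothing with probability at least*
$$\Big(1-\sqrt{q/\psi_a(c)}\Big)^2-\epsilon .$$

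## 5 Consequences

### 5.1 The critical level

The function $\psi_a$ increases from $0$ to $1$ on $(0,a]$. By Theorems 1 and 8, if NP ⊄ BPP, the solution of $\psi_a(c)=q$ is the critical level for matching BH on $(a,\epsilon)$-safe distributions as $\epsilon\to0$. Table 1 lists some values.

**Table 1.** Solutions of $\psi_a(c)=q$.

| Levels at which BH is valid | $q=0.1$ | $q=0.05$ | $q=0.01$ | $q\to0$ |
|---|---|---|---|---|
| All levels ($a=1$) | 0.020 | 0.0087 | 0.0013 | $\sim q/\log(1/q)$ |
| Up to the target ($a=q$) | 0.0080 | 0.0022 | 0.000096 | $\sim q^2$ |

For a concrete case of Theorem 8, take $q=0.05$, $a=c=0.049$ and $\epsilon=0.001$. Then $\mathrm{BH}(c)$ has FDR at most $q$ for every mean vector, and the probability in (ii) exceeds $0.6$.

This loss is purely computational. A rule that knows $\mathcal U$ and has no time limit can run $\mathrm{BH}(c)$ when $\sup_\alpha\mathrm{FDR}_{\mathcal U}(\alpha,c)\le q$ and reject nothing otherwise. That rule is valid, and it has the power in (i).

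### 5.2 Double bootstrapping

A *double bootstrap with target $\gamma\in(0,1)$* generates $V$ candidate mean vectors by any rule. It estimates the FDR of BH at each candidate by averaging the FDP over $W$ fresh null samples. For each fixed $c$, if all $V$ estimates at level $c$ are at most $\gamma$, it rejects everything that $\mathrm{BH}(c)$ rejects. We allow this last property to fail with probability $o(1)$, to accommodate rounding. DDBoot has this form with $\gamma=q/2$.

**Corollary 9** (No safety factor suffices). *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under Assumptions 2.1 and 2.2, every polynomial-time double bootstrap with a fixed target $\gamma$ and $\log V=O(W)$ has $\sup_{N,\mathcal U,\alpha}\mathrm{FDR}=1$.*

## 6 Conclusion

Unless NP ⊆ BPP, access to the joint null distribution does not let an efficient valid method recover the power of BH whenever BH is valid. On safe distributions, calibrating the Simes statistic already attains the best level that can be guaranteed. Any improvement must use further structure in the noise.

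**Limitations:** Our distributions have normal marginals but are not jointly Gaussian. We do not treat two-sided tests or Student marginals with fixed degrees of freedom. The construction needs extremely large $N$, so it makes no prediction about particular data sets. The threshold $\psi_a(c)=q$ is sharp, but we do not claim that the probability in Theorem 8(ii) is optimal.

## Appendix: Proofs

When $\mathrm{BH}(c')$ makes $R\ge1$ rejections, define its cutoff $t$ by $p(t)=c'R/N$. It rejects exactly the coordinates with $\hat\alpha_i\ge t$. Two facts follow from the definition.

- **(B1)** If $m$ coordinates have $\hat\alpha_i\ge x$ and $m\ge Np(x)/c'$, then $t\le x$, and all of them are rejected.
- **(B2)** If a coordinate with $\hat\alpha_i\le x$ is rejected, then $R\ge Np(x)/c'$. Hence any $m$ such coordinates account for at most a fraction $m/(Np(x))$ of the rejections.

We also use $p(x)\le\varphi(x)/x$ for $x>0$, and $p(x)\sim\varphi(x)/x$ as $x\to\infty$. In particular, $p(x+y)/p(x)\sim e^{-xy-y^2/2}$ for bounded $y$. With our parameters,

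$$K_\ell=n^{0.2+o(1)},\qquad\theta=n^{-0.1+o(1)},\qquad K_{\ell+1}/K_\ell\to\infty,\qquad p(t_\ell+\eta/h)\ge e^{-3\eta}p(t_\ell).\tag{5}$$

Moreover $H/h\to\sqrt{2/1.9}\in(1,2)$, and $x_H:=H+C+1+\eta/h$ satisfies

$$\varphi(x_H)=\Theta(h^2/n),\qquad Np(x_H)=\Theta(Mh).\tag{6}$$

### Proof of Theorem 1

Suppose $\mathrm{BH}(c)$ makes $R$ rejections, of which $k\ge1$ are null. Those $k$ coordinates satisfy $p(u_i)\le p(\hat\alpha_i)\le cR/N$. Hence $\mathrm{Sim}(u)\le cR/k$, so $\mathrm{FDP}\le\Lambda_c(u)$ for all $c$ simultaneously.

Define $\tilde c$ as in (1), with the leading $1$ replaced by $\Lambda_c(u)$. Then $\hat c\le\tilde c$, and $\tilde c$ is a symmetric function of the i.i.d. vectors $u^{(0)}:=u,u^{(1)},\dots,u^{(B)}$. Therefore

$$\mathrm{FDR}\le\mathbb E\Lambda_{\tilde c}(u)=\mathbb E\Big[\frac1{B+1}\sum_{j=0}^B\Lambda_{\tilde c}(u^{(j)})\Big]\le q .$$

The Simes statistics require $B$ sorts. The piecewise linear equation in (1) can then be solved in $O(B)$ operations by repeated median selection.

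If $\mathcal U$ is safe, then $\Pr[\mathrm{Sim}(u)\le x]=\mathrm{FDR}_{\mathcal U}(0,x)\le x+\epsilon$ for $x\le a$. Thus

$$\mathbb E\Lambda_c(u)\le\frac ca+\int_{c/a}^1\Big(\frac cy+\epsilon\Big)dy\le\psi_a(c)+\epsilon=q-\kappa .$$

If $\hat c<c$, the sample mean of $\Lambda_c$ exceeds $q-1/B\ge q-\kappa/2$. Hoeffding's inequality bounds the probability of this event by $e^{-B\kappa^2/2}$. ∎

### Proof of Lemma 2

Consider the following two-player game. A referee draws a uniform $r$-tuple $x$ of edges. It obtains an $r$-tuple $y$ of vertices by choosing a uniform endpoint of each edge. Write $x\sim y$ if this pair is possible.

The first player sees $x$ and assigns distinct colors to the two ends of each of its edges. This is an answer $\lambda$ in a set $\mathcal L$ of size $6^r$, and it induces colors $\pi_{xy}(\lambda)\in[3]^r$ on $y$. The second player sees $y$, and the players win if the second answers $\pi_{xy}(\lambda)$.

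By Raz (1998), there is a constant $\gamma_0>0$ such that the winning probability is at most $2^{-\gamma_0r}$ whenever $G$ is far. This form is stated as Corollary 2.3 in Chuzhoy, Kim and Nimavat (2017). Fix $r$ with $2^{-\gamma_0r}\le\rho^2$.

Let $I=E(G)^r\times\mathcal L$, so that $|I|=(15|V(G)|)^r$. Draw $(x,y)$, and let $T\subseteq[3]^r$ contain each element independently with probability $\rho$. Set

$$P=\{x\}\times\mathcal L,\qquad D=\{(x',\lambda):x'\sim y,\ x'\ne x,\ \pi_{x'y}(\lambda)\in T\}.$$

(a) Both $x$ and $y$ are uniform. Each $y$ has $5^r$ neighbors and each $x$ has $2^r$. An element $(x',\lambda)$ can lie in $P\cup D$ only if $x'\sim y$, which has probability $(2/|V(G)|)^r$. Hence $d=30^r$ suffices.

(b) Take a proper coloring and apply an independent uniform permutation of the colors in each of the $r$ positions. Let $\lambda(x')$ be the resulting answer to $x'$, and let $A$ consist of all pairs $(x',\lambda(x'))$. Each $\lambda(x')$ is uniform on $\mathcal L$. All neighbors of $y$ induce the same colors on $y$, so $A$ meets $D$ only if that one element lies in $T$.

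(c) Call $x'$ *labeled* if $(x',\lambda)\in A$ for some $\lambda$, and fix one such $\lambda(x')$. Let

$$F_y=\{\pi_{x'y}(\lambda(x')):x'\sim y,\ x'\text{ labeled}\}.$$

If $A$ meets $P$ and misses $D$, then $x$ is labeled and $T$ avoids $F_y\setminus\{\pi_{xy}(\lambda(x))\}$. Given $(x,y)$, the latter event has probability $(1-\rho)^{|F_y|-1}\le1/(\rho|F_y|)$.

Now let the first player answer $\lambda(x)$ and the second answer a uniform element of $F_y$, whenever these are defined. They win with probability at least $\mathbb E[\mathbf 1\{x\text{ labeled}\}/|F_y|]$. This expectation is therefore at most $\rho^2$, which proves (c). ∎

### Proof of Lemma 3

We bound the density of $u_i$ in a structured draw by splitting it into four parts. The density of $\xi_i$ is at most $1$.

1. Suppose $v_i=0$. By (2), the non-spike part has density at most $(1+\eta/4)\varphi$. The spike part has density at most $1/(\eta h)$ on a bounded interval, so it contributes $o(1)\varphi$.
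2. The event $v_i\in\{h,H\}$ has probability at most $d/|I|+\delta=O(1/n)$. On it, $u_i\in[0,x_H]$. By (6), this part contributes $o(1)\varphi$.
3. Given $(\ell,b)$, each block is a phantom with probability $b/n$. Hence $\Pr[v_i=2h\mid\ell,b]=f_bK_\ell/(N\beta)$. Without a spike, such a coordinate lies in $[0,t_\ell-1]$. Since $h^2p(t_\ell)=o(\varphi(t_\ell-1))$, this part contributes $o(1)\varphi$.
4. A core coordinate lies in $[t_\ell,t_\ell+\eta/h]$, and these $L$ intervals are disjoint. At a point $x$ of the $\ell$-th interval, the contribution is at most
$$\frac{K_\ell}{LN}\cdot\frac h\eta\le\frac{(1+\eta)\varphi(t_\ell)}{2Lc\eta}\le\frac{(1+\eta)e^{3\eta}}{2Lc\eta}\varphi(x)\le\frac\eta2\varphi(x).$$

The total is at most $(1+\eta)\varphi$. The argument for part 1 gives the same bound for a blank draw.

Let $\mu_i$ be the density of $u_i$ under the mixture of structured and blank draws with weights $w$ and $1-w$. Then $(\varphi-(1-\eta)\mu_i)/\eta$ is a probability density. We use it for coordinate $i$ of the repair component.

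Each $\mu_i$ is an explicit mixture of a bounded number of translates of the density of $\xi_i$. All weights and distribution functions can be computed to $m$ digits in time polynomial in $N$ and $m$. Inverting the distribution functions by bisection gives a sampler. ∎

### Proof of Lemma 4

Fix $\alpha$ and $c'\le a$, and run $\mathrm{BH}(c')$. We may assume $c'\le1-\eta$, since otherwise the claim is trivial. Consider a structured draw. By the Dvoretzky–Kiefer–Wolfowitz inequality and binomial concentration, the following hold with probability $1-o(1)$.

- **(T1)** For every $y\le C+2$, at most $(1+\eta)Np(y)$ coordinates have $\xi_i\ge y$.
- **(T2)** At most $(gd+1)M$ coordinates have $v_i>0$.
- **(T3)** At most $2K_\ell/\beta$ coordinates have $v_i=2h$, and the core has at most $e^\eta f_bK_\ell$ members.

The pathwise bounds below are on this event.

**Step 1: nulls outside the core.** Nulls with $v_i\in\{h,H\}$ have $\hat\alpha_i\le x_H$. By (B2), (T2) and (6), they contribute $O(1/h)$ to the FDP. Nulls outside the core with $v_i=2h$ have $\hat\alpha_i\le t_\ell-1$. They contribute at most $2K_\ell h^2/(Np(t_\ell-1))=o(1)$.

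Let $\mathcal M$ be the event that $R\ge1$ and $t\le C+2-\ell\Delta$. Outside $\mathcal M$, no null with $v_i=0$ is rejected. On $\mathcal M$, a rejected null with $v_i=0$ has $\xi_i\ge t$, and (T1) bounds the number of these by $(1+\eta)c'R$. Also $R\ge Np(C+2)$ on $\mathcal M$, so the core contributes $o(1)$. Hence

$$\mathrm{FDP}\le c'+\eta+o(1)\quad\text{on }\mathcal M.\tag{7}$$

The same argument with $v=0$ and $\ell=0$ shows that the expected FDP under blank noise is at most $c'+\eta+o(1)$.

**Step 2: $\mathcal M$ is almost independent of $S$.** Define

$$Y_i=\alpha_i+\xi_i+v_i\,\mathbf 1\{i\text{ is not in a probe block}\}.$$

The vector $Y$ is independent of $(\ell,S)$. We have $\hat\alpha_i\ge Y_i-\ell\Delta$, with equality at all but at most $gdM$ coordinates. For $0\le k\le L$, let

$$\mathcal A_k=\big\{\exists y\le C+2:\ \#\{i:Y_i\ge y\}\ge Np(y-k\Delta)/c'\big\}.$$

By (B1), $\mathcal A_\ell$ implies $\mathcal M$. Conversely, on $\mathcal M$ the cutoff lies in the fixed interval $[p^{-1}(1-\eta),\,C+2]$. On that interval, $p(t)-p(t+\Delta)$ is bounded below by a positive constant. Therefore

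$$\#\{i:Y_i\ge t+\ell\Delta\}\ge\frac{Np(t)}{c'}-gdM\ge\frac{Np(t+\Delta)}{c'},$$

so $\mathcal M$ implies $\mathcal A_{\ell-1}$. Since $\ell$ is uniform and independent of $Y$, a telescoping sum gives $\Pr[\mathcal A_{\ell-1}]-\Pr[\mathcal A_\ell]\le1/L$.

Let $\mathcal E$ be the event that (T1)–(T3) hold, $S\ge c'$, $R\ge1$, and at least $\eta R$ nulls in the core are rejected. We use (7) on $\mathcal M$. On $\mathcal M^c\cap\{S<c'\}$ and on $\mathcal E$, we bound the FDP by $1$. Elsewhere, Step 1 bounds it by $\eta+o(1)$. Since $\Pr[S<c']=c'$,

$$\begin{aligned}\mathbb E\,\mathrm{FDP}&\le c'\Pr[\mathcal A_{\ell-1}]+c'\Pr[\mathcal A_\ell^c]+\eta+\Pr[\mathcal E]+o(1)\\&\le c'+\frac1L+\eta+\Pr[\mathcal E]+o(1).\end{aligned}\tag{8}$$

**Step 3: the core needs other rejections.** On $\mathcal E$, a coordinate with $\hat\alpha_i\le t_\ell+\eta/h$ is rejected. By (B2) and (5),

$$R\ge e^{-4\eta}(c/c')K_\ell .$$

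By (T3) and (3), the core has at most $e^{-6\eta}\min(1,c/c')K_\ell$ members. It also has at least $\eta R$ members. Hence, on $\mathcal E$,

$$c'\ge c\eta/2,\qquad cK_\ell/2\le R\le K_\ell/\eta,\qquad t=t_\ell+O(1/h).\tag{9}$$

We may thus assume $c'\ge c\eta/2$, since otherwise $\mathcal E$ is empty. The same bounds show that the core has at most $e^{-2\eta}R\le(1-\eta)R$ members. So at least $\eta R$ rejections lie outside it.

Call a coordinate of a probe block a *helper* if either

- $v_i=h$ and $\alpha_i\ge h-1$, or
- $v_i=2h$ and $\alpha_i\ge1/2$.

Consider a rejected coordinate outside the core. If it lies in a probe block and has $v_i>0$, then (9) forces it to be a helper. Otherwise $\hat\alpha_i=Y_i-\ell\Delta$, and so

$$Y_i\ge t+\ell\Delta\ge t_0-\Delta/2.\tag{10}$$

**Step 4: there are few helpers.** Call a block *loaded* if it has at least $n^{1/4}$ coordinates with $\alpha_i\ge h-1$, or at least $M/h^3$ coordinates with $\alpha_i\ge1/2$. This property depends only on $\alpha$.

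Suppose that a dilution block is loaded.

- In the first case, at least $n^{1/4}$ coordinates have $\hat\alpha_i\ge h-1+H-C-\tau\ge t_0$. By (B1) and (5), $R\ge n^{1/4}$.
- In the second case, with probability $1-o(1)$, at least $M/(2h^5)$ of those coordinates have a spike and hence satisfy $\hat\alpha_i\ge H+C+5/4$. Since $Np(H+C+5/4)=O(Mhe^{-H/4})$, (B1) gives $R\ge M/(2h^5)$.

Both conclusions contradict (9). Thus $\mathcal E$ occurs together with a loaded dilution block with probability $o(1)$.

Next apply Lemma 2(c) to the set of loaded blocks in each lane. The probability that some probe block is loaded while no dilution block is loaded is at most $g\rho=\eta$.

Finally, if no probe block is loaded, the conditional expected number of helpers is at most

$$gd\big[n^{1/4}(\theta+\sigma)+Mh^{-3}\theta\sigma\big]\le n^{0.15+o(1)}+gdK_\ell/h=o(K_\ell).$$

By Markov's inequality and (9), we conclude the following. Outside an event of probability $\eta+o(1)$, the event $\mathcal E$ implies that there are at most $\eta R/2$ helpers. At least $\eta R/2\ge\eta cK_\ell/4$ coordinates then satisfy (10).

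**Step 5: the remaining coordinates serve only one scale.** Let $Z=\#\{i:Y_i\ge t_0-\Delta/2\}$. Let $\ell^*$ be the largest $k\in[L]$ with $Z\ge\eta cK_k/4$, or $0$ if there is none. The conclusion of Step 4 says that $\ell\le\ell^*$.

If $\ell<\ell^*$, these $Z$ coordinates have $\hat\alpha_i\ge t_{\ell^*}+\Delta/2$. Since $Np(t_{\ell^*}+\Delta/2)/c'=o(K_{\ell^*})$, (B1) and (5) give $R\ge Z>K_\ell/\eta$. This contradicts (9), so $\ell=\ell^*$.

As $\ell^*$ is a function of $Y$, the event $\ell=\ell^*$ has probability at most $1/L$. Therefore $\Pr[\mathcal E]\le\eta+1/L+o(1)$. We insert this in (8) and add $\eta$ for the repair component, which gives

$$\mathrm{FDR}_{\mathcal U_G}(\alpha,c')\le c'+3\eta+2/L+o(1)\le c'+4\eta .\qquad∎$$

### Proof of Lemma 5

By binomial concentration, with probability $1-o(1)$ the vector $v'$ has between $n^{2.8}$ and $(gd+1)M\le N^{0.8}$ positive entries, and at least $(1-\eta/4)K_\ell/\beta$ of them equal $2h$. Fix such a vector. Its positive entries are exactly the alternatives of $\alpha'$.

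Under blank noise, with probability $1-o(1)$, at least $K_\ell/(1+\eta)=Np(t_\ell)/c$ of the entries equal to $2h$ receive a spike. These have $\hat\alpha_i\ge t_\ell$, so they are rejected by (B1). Their number is at least $n^{0.2-o(1)}\ge N^{0.04}$.

Under structured noise, condition on its scale, its value of $b$ and its blocks. Every coordinate then has $v_i\ge h$ with probability at least $\delta$, independently. Since $n^{2.8}\delta=n^{1.45}$, with probability $1-o(1)$ at least $n$ alternatives have $\hat\alpha_i\ge2h-C-1$. Because $Np(2h-C-1)/c=n^{0.2+o(1)}$, they are rejected by (B1). ∎

### Proof of Lemma 6

We choose $\alpha$ at random. Select $s$ lanes uniformly, and in each take an independent copy $A_j$ of the set in Lemma 2(b). Call the blocks in these sets *signal blocks*. In signal blocks let $\alpha_i=h\,\mathrm{Ber}(\sigma)$ independently, and elsewhere let $\alpha_i=0$.

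Condition on the noise being structured and on $b$. Exactly $s$ signal blocks are probe blocks. Let $J$ be the set of their coordinates. Put $z=\alpha+v$, so that $\hat\alpha=z-\ell\Delta\mathbf 1+\xi$.

For comparison, generate $(v',\ell)$ as in the definition of $Q_b$. Let $J'$ be the union of $s$ of its $s+b$ phantom blocks, chosen uniformly.

**Step 1: $(z,\ell,J)$ and $(v',\ell,J')$ are within total variation distance $2\eta+o(1)$.** Let $\tilde z=\alpha\mathbf 1_J+v$, which omits the signals outside $J$.

With probability at least $1-s\rho\ge1-\eta$, no signal block is a dilution block. Condition on $\ell$ and on any such arrangement of blocks. Both $z$ and $\tilde z$ then have independent coordinates. Their laws differ only in the signal blocks outside $J$, where $z_i/h$ is $\mathrm{Ber}(\delta)+\mathrm{Ber}(\sigma)$ and $\tilde z_i/h$ is $\mathrm{Ber}(\delta)$.

Replacing each of these sums by a maximum changes $z$ with probability at most $N\sigma\delta=n^{-0.05}$. The maximum is $\mathrm{Ber}(\delta+\sigma(1-\delta))$. Its Kullback–Leibler divergence from $\mathrm{Ber}(\delta)$ is at most the chi-square divergence, which is at most $\sigma^2/\delta$. Since $N\sigma^2/\delta=n^{-0.05}$, Pinsker's inequality shows that the conditional laws of $z$ and $\tilde z$ are at distance $o(1)$.

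With probability at least $1-sb/g\ge1-\eta$, the $s$ selected lanes are disjoint from the $b$ phantom lanes. Given only this event:

- the two sets of lanes form a uniformly split uniform set of $s+b$ lanes;
- in each of these lanes, the distinguished probe block is uniform in $P_j$, by Lemma 2(b);
- the entries of $\tilde z$ in a block of $J$ have the same law as in a phantom block.

So $(\tilde z,\ell,J)$ has conditionally the same law as $(v',\ell,J')$. The triangle inequality completes this step.

**Step 2: many rejections fall outside $J$.** In the comparison experiment, condition on the phantom blocks, the data, and all randomness used by the method. Each coordinate lies outside $J'$ with conditional probability at least $b/(s+b)=f_b$. Hence

$$\mathbb E\frac{|\mathcal R\setminus J'|}{\max(|\mathcal R|,1)}\ge f_br_b .$$

The vector $\xi$, the null samples and the method's coins are independent of the triples in Step 1, and they have the same law in both experiments. So in the actual experiment,

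$$\mathbb E\frac{|\mathcal R\setminus J|}{\max(|\mathcal R|,1)}\ge f_br_b-2\eta-o(1).$$

**Step 3: those rejections are almost all false.** With probability at least $1-\eta-o(1)$, no signal block is a dilution block and no signal block outside $J$ has an entry $z_i=2h$. On this event, condition on all blocks, on $z$, $\ell$ and $\xi$, and on the method's randomness. This fixes $\mathcal R$.

A coordinate outside $J$ can be an alternative only if it lies in a signal block and has $z_i=h$. Its conditional probability of being an alternative is then

$$\frac{\sigma(1-\delta)}{\sigma(1-\delta)+\delta(1-\sigma)}\le\frac\sigma\delta=o(1).$$

Thus the expected FDP, given structured noise and $b$, is at least $f_br_b-3\eta-o(1)$. Averaged over $\alpha$, the FDR is at least $(1-\eta)w(\Gamma-4\eta)\ge w(\Gamma-5\eta)$. Some fixed $\alpha$ attains at least this average. ∎

### Proof of Theorem 7

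Take $w=1$ and $\eta\le\min(1/20,\epsilon/14)$. Replacing $G$ by disjoint copies if necessary, we may assume that $n$ is large. Lemma 3 gives the sampler.

If $G$ is far, then $\mathcal U_G$ is $(a,\epsilon)$-safe by Lemma 4. If $G$ is colorable, apply Lemma 6 to $\mathrm{BH}(c)$. Lemma 5 gives $r_b=1-o(1)$, so $\Gamma\ge\psi-9\eta$ by (4). Some $\alpha$ therefore has FDR at least $\psi-14\eta\ge\psi-\epsilon$. ∎

### Proof of Theorem 8

Let $w=\sqrt{q/\psi}<1$. Decreasing $\epsilon$ strengthens the claim, so assume $\epsilon<(1-w)^2$. Take $\eta\le\psi\epsilon/40$. Suppose that the conclusion fails for all large $N$. We show that $\Gamma$ separates colorable graphs from far graphs.

If $G$ is colorable, validity and Lemma 6 give $q\ge w(\Gamma-5\eta)$. Equivalently,

$$\Gamma\le w\psi+5\eta .$$

If $G$ is far, then $\mathcal U_G$ is $(a,\epsilon)$-safe by Lemma 4. By Lemma 5, a vector $\alpha'\sim Q_b$ satisfies the sparsity bound and (i) with probability $1-o(1)$. Statement (ii) must fail for every such vector. The noise is blank with probability $(1-\eta)(1-w)$, so

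$$(1-\eta)(1-w)(1-r_b)\le(1-w)^2-\epsilon+o(1).$$

It follows that $r_b\ge w+\epsilon/2$ for every $b$. By (4),

$$\Gamma\ge(\psi-8\eta)(w+\epsilon/2)\ge w\psi+12\eta .$$

Given $G$, we can draw $b$, $\alpha'$, $\xi$ and the null samples in polynomial time, to every digit that the method can read, with total variation error $o(1)$. We run the method and record $f_b\mathbf 1\{\mathcal R\ne\emptyset\}$. The average of $O(\eta^{-2})$ independent runs is within $\eta$ of $\Gamma$ with probability at least $2/3$. This decides whether $G$ is colorable or far, so $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction. ∎

### Proof of Corollary 9

Let $V\le e^{kW}$ for a constant $k$, and suppose that the method is valid at some rational level $q'<1$. Apply Theorem 8 at level $q'$ with $a=c=\epsilon$, so that $\psi_a(c)=1$.

Under the resulting safe distribution, condition on the candidates. Each estimate at level $c$ is an average of $W$ independent variables in $[0,1]$ with mean at most $2\epsilon$. For small $\epsilon$, the Chernoff bound shows that some estimate exceeds $\gamma$ with probability at most

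$$V(2e\epsilon/\gamma)^{\gamma W}\le e^k(2e\epsilon/\gamma)^\gamma .$$

Together with (i), this bounds the probability of no rejection by $\epsilon+e^k(2e\epsilon/\gamma)^\gamma+o(1)$. By (ii), that probability is at least $(1-\sqrt{q'})^2-\epsilon$. These bounds are incompatible when $\epsilon$ is small and $N$ is large. ∎
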